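\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsbsy,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mB}{\bs B}
\newcommand{\mC}{\bs C}
\newcommand{\mD}{\bs D}
\newcommand{\mE}{\bs E}
\newcommand{\mF}{\bs F}
\newcommand{\mG}{\bs G}
\newcommand{\mH}{\bs H}
\newcommand{\mId}{\bs I}
\newcommand{\mK}{\bs K}
\newcommand{\mM}{\bs M}
\newcommand{\mN}{\bs N}
\newcommand{\mP}{\bs P}
\newcommand{\mQ}{\bs Q}
\newcommand{\mR}{\bs R}
\newcommand{\mU}{\bs U}
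\newcommand{\mV}{\bs V}
\newcommand{\mW}{\bs W}
\newcommand{\mY}{\bs Y}
\newcommand{\mZ}{\bs Z}
\newcommand{\mDelta}{\bs\Delta}
\newcommand{\mLam}{\bs\Lambda}
\newcommand{\mOm}{\bs\Omega}
\newcommand{\mPi}{\bs\Pi}
\newcommand{\ve}{\bs e}
\newcommand{\vd}{\bs d}
\newcommand{\taua}{\tau_{\uparrow a}}
\newcommand{\taub}{\tau_{\downarrow b}}
\newcommand{\uX}{\underline X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\Res}{Res}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Markov additive processes with multiplicative decreases]{Exit problems for spectrally negative Markov additive processes with multiplicative decreases: the downward closure and its determinant}
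\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider a finite-state spectrally negative Markov additive process, reflected at zero, whose level is multiplied at random epochs by random factors in $[0,\bar p]$, with $\bar p<1$. Phases with nonincreasing paths are excluded.
For linear input and deterministic factors, D'Auria and Palmowski reduced downward passage to a finite linear system. That system requires a nonresonance condition, and its nonsingularity was assumed.
We remove both hypotheses and solve the downward problem in the larger model by means of a dual scale matrix, given by a series that converges faster than geometrically.
The normalized determinant of the linear system equals $e^{-\ell}$, where $\ell$ is the finite total weight of the periodic paths above the barrier.
For positive discount rates this gives an explicit lower bound that is uniform in the barrier and sharp in the original model.
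We also obtain the upward and two-sided exit matrices, and a factorially convergent series for first passage of the process reflected at its running infimum.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
An additive-increase and multiplicative-decrease (AIMD) process climbs at constant speed and loses a fixed proportion of its height at Poisson epochs.
It is a standard model in congestion control~\cite{GRZ} and a basic example of a process with partial resetting.
Its upward passage times were studied in~\cite{LS}, and its one-sided, two-sided and reflected exit problems in~\cite{HKPS}.
When the linear input is replaced by a L\'evy process, stationary laws are obtained in~\cite{BKP,PV}.
The work closest to ours is that of D'Auria and Palmowski~\cite{DP}, who let the slope, the jump rate and the factor depend on a finite Markov chain.
They expand the spatial Laplace transforms arising in the one-sided problems into Green series indexed by words of phases.
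Related matrix recursions occur for reflected autoregressive sequences; see~\cite{DA}.

The downward Green representation \cite[Theorem~4.1]{DP} contains an unknown matrix, to be found from a linear system with coefficient matrix $\mId+\mPi_b$, where $b$ is the barrier.
This closure is conditional in two ways.
First, $\mPi_b$ is defined only if certain evaluation points avoid the poles of the series.
That condition fails, for every discount rate, in a two-phase model with equal jump rates, factors $1/2$ and slopes $1$ and $1/2$.
Second, the system determines the unknown only if $\mId+\mPi_b$ is nonsingular, which is left as a hypothesis in \cite[Remark~4.3]{DP}.

Our main result, Theorem~\ref{thm:downward}, needs neither hypothesis and holds for a much larger class of processes.
In each phase the input may be any spectrally negative L\'evy process other than the negative of a subordinator.
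The phase may change with an additive or with a multiplicative decrease.
The factors may have any transition-dependent law on $[0,\bar p]$, where $\bar p<1$.
The discount rate may depend on the phase and may vanish, provided that discounting or a multiplicative decrease can be reached from every phase.
We construct a matrix function $\mV$, the dual scale matrix, and show that the downward problem is closed by a linear system with coefficient matrix $\mV(b)$.

We also compute the determinant of this system.
Over $n$ multiplicative decreases the unreflected level undergoes a random affine contraction, so exactly one starting point produces a periodic path.
After an explicit normalization, $\det\mV(b)=e^{-\ell(b,\infty)}$, where $\ell(b,\infty)<\infty$ is a weighted count of the periodic paths that stay above $b$.
In the model of~\cite{DP}, with jump rates $\lambda_i$, factors $p_i$, transition matrix $\mQ$ and discount rate $w>0$, it follows that
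\begin{equation}\label{eq:intro}
0<\prod_{k\ge0}\det\Bigl(\mId-\operatorname{diag}\Bigl(\frac{\lambda_ip_i^k}{\lambda_i+w}\Bigr)\mQ\Bigr)\le\det(\mId+\mPi_b)\le1
\end{equation}
whenever $\mPi_b$ is defined.
The product and the constant $1$ are the limits of the determinant as $b\downarrow0$ and $b\to\infty$.

Several of our tools are classical.
Without multiplicative decreases, scale matrices and potential densities are known from~\cite{IP,Iv}.
Two-variable scale functions appear in~\cite{Noba} and are obtained from Volterra equations in~\cite{CPRY,LP}; our upward and two-sided identities have the form familiar from these papers.
The reduction of a Fredholm determinant to a finite one goes back to Jost and Pais~\cite{JP}; see also~\cite{GM}.
Its expansion over closed paths is in the spirit of dynamical zeta functions~\cite{Ruelle} and Markov loop measures~\cite{LeJan}.
The construction of $\mV$ separates exponential modes by their rate of decay, as in Levinson's method~\cite{Lev}.

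For reflection at the running infimum, \cite{DP} uses a restart argument that relies on new minima being created by jumps only.
An integral equation for general Markov processes is derived in~\cite{LLZ} under regularity conditions on the exit quantities.
We use martingales of Az\'ema--Yor type~\cite{AY} instead.
They allow the infimum to decrease continuously, and they give the joint law of the passage time, the phase and the infimum.

Section~\ref{sec:model} describes the model.
Section~\ref{sec:upward} constructs the scale matrix and solves the upward problem.
Section~\ref{sec:two-sided} treats a bounded interval and proves the periodic-path formula there.
Section~\ref{sec:downward} contains the dual scale matrix and the main theorem, and Section~\ref{sec:reflected} deals with the running infimum.

\section{Model and notation}\label{sec:model}
Let $E=\{1,\dots,m\}$ and fix $\bar p\in(0,1)$.
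For $i\in E$, let $\xi^i$ be a L\'evy process without positive jumps that is not the negative of a subordinator, and put $\psi_i(s)=\log\bE e^{s\xi^i(1)}$.
A positive linear drift is allowed.
Let $\mM(dy)$ and $\mN(dp)$ be $m\times m$ matrices of finite measures on $[0,\infty)$ and $[0,\bar p]$, respectively.

The Markov process $(X,J)$ lives on $\bR_+\times E$.
In phase $i$ the level moves as $\xi^i$ reflected at zero, until one of the following events occurs:
\[
\begin{aligned}
&\text{a \emph{switch}}&(x,i)&\longmapsto((x-y)^+,j)&&\text{at rate }\mM_{ij}(dy),\\
&\text{a \emph{collapse}}&(x,i)&\longmapsto(px,j)&&\text{at rate }\mN_{ij}(dp).
\end{aligned}
\]
We write $T_n\le\infty$ for the $n$-th collapse epoch and $\pi_n$ for the product of the first $n$ factors.
The \emph{input} $\xi(t)$ is the sum of the L\'evy increments and of the switch jumps $-y$ up to time $t$.
None of $J$, $\xi$, $T_n$, $\pi_n$ depends on the initial level.

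Discounting takes place at rate $w_i\ge0$ in phase $i$.
Throughout the paper we assume:
\begin{enumerate}[label=(A)]
\item From every phase, a possibly empty sequence of switches leads to a phase with a positive discount rate or a positive collapse rate.
\end{enumerate}
Irreducibility is not required.

As in~\cite{DP}, $\ve_i$ is the $i$-th unit row vector, $\mDelta(\bs a)$ is the diagonal matrix built from $\bs a$, $\mE_i=\mDelta(\ve_i)$, and $|\cdot|$ is the maximal absolute row sum.
Arithmetic on vectors is done entry by entry.
Let $q_i$ be the sum of $w_i$ and the total rate of events in phase $i$, and set
\begin{equation}\label{eq:F}
\mF(s)=\mDelta(\bs\psi(s)-\bs q)+\int e^{-sy}\mM(dy),\qquad \mB=-\mF(0)-\mN([0,\bar p]).
\end{equation}
Thus $\mDelta(\bs w)-\mB$ is the generator of $J$.
We record the discount and the phase in the row vector
\[
\vd(t)=\exp\Bigl(-\int_0^tw_{J(u)}\,du\Bigr)\ve_{J(t)},\qquad \vd(\infty)=0,
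\]
so that
\begin{equation}\label{eq:dmart}
\vd(t)+\int_0^t\vd(u)\mB\,du\quad\text{is a martingale.}
\end{equation}
For a random row vector, $\bE_x[\cdot]$ is the matrix whose $i$-th row is its expectation given $(X(0),J(0))=(x,i)$.
We omit $x$ when it plays no role, and write $\bE^i$ for a scalar expectation given $J(0)=i$.
By (A), every $q_i$ is positive and $\bE[\vd(t);t<T_1]=e^{t\mF(0)}$ decays exponentially.
The \emph{potential measure up to $\tau$} is $\bE_x\int_0^\tau\vd(t)1\{X(t)\in dy\}\,dt$.

The \emph{AIMD model} of~\cite{DP} is the special case
\begin{equation}\label{eq:aimd}
\xi^i(t)=t/c_i,\qquad\mM=0,\qquad\mN=\sum_{i\in E}\lambda_i\mE_i\mQ\,\delta_{p_i},\qquad w_i=w>0,
\end{equation}
where $c_i,\lambda_i>0$, $p_i\in(0,1)$ and $\mQ$ is stochastic.
There $\mF(s)=\mDelta((s-\bs z)/\bs c)$ with $z_i=c_i(\lambda_i+w)$.

Put $\taua=\inf\{t\ge0:X(t)\ge a\}$ and $\taub=\inf\{t\ge0:X(t)<b\}$, and define
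\[
\mZ(x\uparrow a)=\bE_x[\vd(\taua)],\quad
\mZ(x\downarrow b)=\bE_x[\vd(\taub)],\quad
\mZ_b(x\uparrow a)=\bE_x[\vd(\taua);\taua<\taub].
\]
In the AIMD model started from $x>b$, the time $\taub$ agrees almost surely with the entrance time of $[0,b]$ used in~\cite{DP}.

Let $\omega_i$ be the $q_i$-scale function of $\xi^i$, and let $\mOm=\mDelta(\bs\omega)$.
We use the following facts from \cite[Chapter~8]{Kyp}, all of which are immediate for a linear drift.
\begin{enumerate}[label=(S\arabic*)]
\item The function $\omega_i$ vanishes on $(-\infty,0)$, is continuous and nondecreasing on $[0,\infty)$, and is positive and locally Lipschitz on $(0,\infty)$. Its Laplace transform is $1/(\psi_i(s)-q_i)$ for large $s$.
\item The process $\xi^i$ enters $(0,\infty)$ immediately. If $\omega_i(0)>0$, it stays nonnegative for a positive time.
\item The $q_i$-resolvent of $\xi^i$ has a bounded density.
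\end{enumerate}
For fixed $t>0$, the variable $\xi^i(t)-\inf_{u\le t}\xi^i(u)$ has the law of $\sup_{u\le t}\xi^i(u)$, which is positive by (S2).
Hence $X$ spends zero time at the origin.

\section{The upward one-sided problem}\label{sec:upward}
We build a scale matrix by adding first the switches and then the collapses.
Functions given on a subinterval of $\bR$ are extended by zero.
Since $\mOm*\mM$ is locally bounded, the convolution series
\[
\mW_0=\sum_{n\ge0}(-\mOm*\mM)^{*n}*\mOm
\]
converges locally uniformly.
Its sum is continuous on $[0,\infty)$ and has the absolutely convergent Laplace transform $\mF(s)^{-1}$ for large $s$.
Define
\[
\cW f=\mW_0*f,\qquad(\cN f)(x)=\int\mN(dp)f(px),
\]
and, for $y>0$,
\begin{equation}\label{eq:W}
\mW(\cdot,y)=\sum_{n\ge0}(-\cW\cN)^n\,\mW_0(\cdot-y).
\end{equation}
The $n$-th term vanishes for $x<y/\bar p^{\,n}$.
Thus the sum is finite, and $\mW(x,y)=0$ for $x<y$.
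For $x\le a$ the $n$-th term is bounded by $C_a^{n+1}/n!$, uniformly in $y$, so $\mW$ is bounded on bounded sets.
Dominated convergence shows that $\mW$ is continuous on $\{0<y\le x\}$.
Moreover,
\begin{align}
\mW(\cdot,y)&=\mW_0(\cdot-y)-\cW\cN\mW(\cdot,y)\label{eq:Volterra}\\
&=\mOm(\cdot-y)-\mOm*\bigl(\mM*\mW(\cdot,y)+\cN\mW(\cdot,y)\bigr),\label{eq:Volterra2}
\end{align}
where the second line uses $\mW_0=\mOm-\mOm*\mM*\mW_0$.

\begin{lemma}[Dynkin identity]\label{lem:dynkin}
Let $f$ be a Borel matrix function that is bounded on bounded subsets of $[0,\infty)$, and let $h(x)=\int_0^x\mW(x,y)f(y)\,dy$.
For $0\le x\le a$, every stopping time $\tau\le\taua$ has finite mean and satisfies
\[
\bE_x[\vd(\tau)h(X(\tau))]=h(x)+\bE_x\int_0^\tau\vd(t)f(X(t))\,dt.
\]
\end{lemma}

\begin{proof}
Choose $t_0$ such that each $\xi^i$ exceeds $a$ before $t_0$ with positive probability.
Independently, there is a positive probability that no event occurs in $[0,t_0]$.
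By the Markov property, $\taua$ has a geometrically decaying tail.

Let $\cG_i$ be the generator of $\xi^i$, and define $\cL$ rowwise by $\ve_i\cL g=(\cG_i-q_i)\ve_ig+\ve_i(\mM*g)$.
Take a smooth $\varphi$ with compact support in $(0,\infty)$ and put $g=\cW\varphi$.
Then $g$ is smooth and its derivatives grow at most exponentially.
The continuous function $\cL g$ has Laplace transform $\mF(s)\mF(s)^{-1}\widetilde\varphi(s)$, so $\cL g=\varphi$.
Since $g$ vanishes on a neighbourhood of $(-\infty,0]$, the reflection does not contribute to It\^o's formula.
We obtain
\begin{equation}\label{eq:ito}
\bE_x[\vd(\tau)g(X(\tau))]=g(x)+\bE_x\int_0^\tau\vd(t)(\varphi+\cN g)(X(t))\,dt.
\end{equation}
Both sides are continuous under bounded pointwise convergence of $\varphi$ on $[0,a]$.
By the monotone class theorem, \eqref{eq:ito} holds for every Borel $\varphi$ that is bounded on $[0,a]$ and vanishes at $0$.
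The last restriction is immaterial because $X$ spends zero time there.
Finally, \eqref{eq:Volterra} gives $h=\cW(f-\cN h)$, so we may take $\varphi=f-\cN h$.
\end{proof}

\begin{theorem}[Upward passage]\label{thm:upward}
Let $\mU(x)=\mId+\int_0^x\mW(x,y)\,dy\,\mB$.
For $0\le x\le a$ and every stopping time $\tau\le\taua$,
\begin{equation}\label{eq:Uharm}
\bE_x[\vd(\tau)\mU(X(\tau))]=\mU(x).
\end{equation}
The matrix $\mU(a)$ is invertible, and $\mZ(x\uparrow a)=\mU(x)\mU(a)^{-1}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:dynkin} with $f=\mB$ and add the identity obtained by stopping \eqref{eq:dmart} at $\tau$.
The integrals cancel, which gives \eqref{eq:Uharm}.
For $\tau=\taua$ this reads $\mZ(x\uparrow a)\mU(a)=\mU(x)$, and the choice $x=0$ proves invertibility.
\end{proof}

\begin{remark}[Inversion of the upward Green series]
In the AIMD model, $\mW_0(x)=e^{x\mDelta(\bs z)}\mDelta(\bs c)$.
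Differentiating $\mU-\mId=\cW(\mB-\cN(\mU-\mId))$ gives $\mU'=\mDelta(\bs z)\mU-\mDelta(\bs c)\cN\mU$ with $\mU(0)=\mId$.
The solution is unique by Gronwall's lemma, and substitution shows that it is
\[
\mU(x)=\sum_{n\ge0}\frac{x^n}{n!}\,\bs A_{n-1}\cdots\bs A_0,\qquad
\bs A_k=\mDelta(\bs z)-\mDelta(\bs c\bs\lambda\bs p^k)\mQ.
\]
This inverts the transform in \cite[Corollary~3.3]{DP}.
The case $m=1$ is \cite[Theorem~2.1]{HKPS}.
\end{remark}

\section{Two-sided exit}\label{sec:two-sided}
We treat the bounded interval before the downward problem, because the latter will be reached by letting the upper level tend to infinity.

\begin{proposition}[Exit and potential matrices]\label{prop:two}
Let $0<b<a$ and $x\in[b,a]$.
For every stopping time $\tau\le\taua$,
\begin{equation}\label{eq:Wharm}
\bE_x[\vd(\tau)\mW(X(\tau),b);\tau<\taub]=\mW(x,b).
\end{equation}
The matrix $\mW(a,b)$ is invertible, and $\mZ_b(x\uparrow a)=\mW(x,b)\mW(a,b)^{-1}$.
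The potential measure up to $\taua\wedge\taub$ has density
\begin{equation}\label{eq:Gba}
\mG_{b,a}(x,y)=\mW(x,b)\mW(a,b)^{-1}\mW(a,y)-\mW(x,y),\qquad y\ge b.
\end{equation}
Finally, $\sup_{0<u\le v}|\mW(u+r,u)^{-1}|<\infty$ for all $r,v>0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:dynkin} at $\tau\wedge\taub$ with $f=\varepsilon^{-1}1_{(b-\varepsilon,b)}\mId$.
The time integral vanishes, and $h\to\mW(\cdot,b)$ boundedly and pointwise on $[0,a]$ as $\varepsilon\downarrow0$.
To obtain \eqref{eq:Wharm}, it remains to check that $\vd(\taub)\mW(X(\taub),b)=0$ almost surely on $\{\taub<\infty\}$.
This is clear if $X(\taub)<b$.
If $X(\taub)=b$, the path goes below $b$ immediately afterwards.
By the strong Markov property and (S2), its phase $j$ then satisfies $\omega_j(0)=0$.
Hence $\ve_j\mW(b,b)=\ve_j\mOm(0)=0$.

Taking $\tau=\taua$ gives $\mW(x,b)=\mZ_b(x\uparrow a)\mW(a,b)$.
By \eqref{eq:Volterra2} and the monotonicity of $\mOm$,
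\[
\mOm(\varepsilon)^{-1}\mW(b+\varepsilon,b)=\mId+O(\varepsilon),
\]
uniformly for bounded $b$.
Thus $\mW(b+\varepsilon,b)$ is invertible for small $\varepsilon$, and so is $\mW(a,b)$, with inverse $\mW(b+\varepsilon,b)^{-1}\mZ_b(b+\varepsilon\uparrow a)$.
Since $|\mZ_b|\le1$, this also proves the last assertion.

If $f$ is supported in $[b,a]$, then $h$ vanishes on $[0,b]$.
By Lemma~\ref{lem:dynkin}, the potential of $f$ up to $\taua\wedge\taub$ equals $\mZ_b(x\uparrow a)h(a)-h(x)$, which is \eqref{eq:Gba}.
\end{proof}

The proposition also covers the process killed at $T_1$.
Indeed, deleting the collapses and adding their rates to $\bs w$ preserves $\mF$ and (A), and replaces $\mW(x,y)$ by $\mW_0(x-y)$.
We denote the resulting version of \eqref{eq:Gba} by $\mG^0_{b,a}$.

We next compute $\det\mW(a,b)$.
For $x\in\bR$, let $X^x$ be the path that starts from $x$, follows the input $\xi$ and undergoes the collapses, without reflection.
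It is affine in $x$ with slope in $[0,1]$, and $X^x(T_n)=\pi_nx+X^0(T_n)$.
On $\{T_n<\infty\}$, the unique starting point for which $X^x(T_n)=x$ is therefore
\[
x_n=\frac{X^0(T_n)}{1-\pi_n}.
\]
Let $\underline x_n$ and $\overline x_n$ be the infimum and supremum over $[0,T_n]$ of the \emph{periodic path} $X^{x_n}$.
For $0<b<a\le\infty$ put
\begin{equation}\label{eq:ell}
\ell_n(b,a)=\sum_{i\in E}\bE^i\Bigl[\frac{d_i(T_n)}{1-\pi_n};\ b<\underline x_n,\ \overline x_n<a\Bigr],\qquad
\ell(b,a)=\sum_{n\ge1}\frac{\ell_n(b,a)}n.
\end{equation}
Here $d_i$ is the $i$-th entry of $\vd$, so only paths that return to their initial phase are counted.

\begin{theorem}[Periodic-path formula]\label{thm:periodic}
For $0<b<a<\infty$, we have $\ell(b,a)<\infty$ and
\begin{equation}\label{eq:detW}
\det\mW(a,b)=e^{-\ell(b,a)}\det\mW_0(a-b).
\end{equation}
\end{theorem}

\begin{proof}
Both determinants are continuous in $(b,a)$ and nonzero.
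Also, $\ell(b',a')\uparrow\ell(b,a)$ as $b'\downarrow b$ and $a'\uparrow a$.
We may therefore exclude countably many values and assume that $b$ and $a$ are not atoms of any $\underline x_n$ or $\overline x_n$, for any initial phase.

\emph{Step 1: the first-collapse operator.}
Write $\tau=\taua\wedge\taub$ and work on $L^2((b,a);\bC^m)$.
Only factors $p\ge b/a$ contribute to $\cN$ on this space, so $\cN$ is bounded.
By the compensation formula,
\[
(\cD f)(x):=\bE_x[\vd(T_1)f(X(T_1));T_1<\tau]=\int_b^a\mG^0_{b,a}(x,y)(\cN f)(y)\,dy.
\]
Hence $\cD$ is a Hilbert--Schmidt operator with the bounded kernel
\[
\mD(x,y)=1_{(b,a)}(x)1_{(b,a)}(y)\int_{\{p\ge b/a\}}p^{-1}\mG^0_{b,a}(x,y/p)\,\mN(dp).
\]
By the strong Markov property, $(\cD^nf)(x)=\bE_x[\vd(T_n)f(X(T_n));T_n<\tau]$.

\emph{Step 2: traces.}
For $r\in\bR$ let
\[
t_n(r)=\int_{(b,a)^n}\tr\bigl(\mD(y_1,y_2)\cdots\mD(y_{n-1},y_n)\mD(y_n,y_1+r)\bigr)\,dy_1\cdots dy_n.
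\]
For each $p$, the integrand defining $\mD$, including the indicators, is continuous in $(x,y)$ outside finitely many lines.
None of these lines is the diagonal, since $p<1$.
By dominated convergence, $t_n$ is continuous at $0$ for every $n\ge1$.

Realize the processes with different initial levels $x$ from the same input.
Let $\chi_n(x)$ be the indicator that $x\in(b,a)$ and that $T_n<\tau$ for the process started at $x$.
Before $\tau$ that process coincides with $X^x$, and $X^x(T_n)-x=(1-\pi_n)(x_n-x)$.
For a bounded Borel $\varphi$, a change of variables gives
\[
\begin{aligned}
\int t_n(r)\varphi(r)\,dr
&=\sum_i\bE^i\Bigl[d_i(T_n)\int\varphi\bigl((1-\pi_n)(x_n-x)\bigr)\chi_n(x)\,dx\Bigr]\\
&=\int\varphi(r)\sum_i\bE^i\Bigl[\frac{d_i(T_n)}{1-\pi_n}\,\chi_n\Bigl(x_n-\frac r{1-\pi_n}\Bigr)\Bigr]dr.
\end{aligned}
\]
As $r\to0$, the path started from $x_n-r/(1-\pi_n)$ converges uniformly to the periodic path.
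By our choice of $b$ and $a$, the last sum tends to $\ell_n(b,a)$.
Since it equals $t_n(r)$ for almost every $r$, we conclude that $t_n(0)=\ell_n(b,a)$.
In particular, $\tr\cD^n=\ell_n(b,a)$ for $n\ge2$.

\emph{Step 3: reduction to an $m\times m$ determinant.}
Formula \eqref{eq:Gba} gives $\cD=\cS\cT-\cW\cN$, where
\[
\cS\bs v=\mW_0(\cdot-b)\bs v\quad(\bs v\in\bC^m),\qquad
\cT f=\mW_0(a-b)^{-1}(\cW\cN f)(a).
\]
The kernel of $\cW\cN$ vanishes for $y>\bar px$.
Hence $\cW\cN$ is nilpotent, and $\tr(\cS\cT)=t_1(0)=\ell_1(b,a)$.

We use three properties of the regularized determinant of Hilbert--Schmidt operators $K,K'$; see \cite[Chapter~9]{Simon}:
\begin{gather*}
{\det}_2\bigl((I+K)(I+K')\bigr)={\det}_2(I+K)\,{\det}_2(I+K')\,e^{-\tr KK'},\\
{\det}_2(I+K')=\det(I+K')\,e^{-\tr K'}\quad\text{if $K'$ has finite rank},\\
{\det}_2(I-\theta K)=\exp\Bigl(-\sum_{n\ge2}\frac{\theta^n}n\tr K^n\Bigr)\quad\text{for small }|\theta|.
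\end{gather*}
Take $K=\theta\cW\cN$ and $K'=-\theta(I+K)^{-1}\cS\cT$.
Then $I-\theta\cD=(I+K)(I+K')$ and $\tr(K'+KK')=-\theta\ell_1(b,a)$, while ${\det}_2(I+K)=1$ by nilpotence.
For small $|\theta|$ it follows that
\[
\det\bigl(\mId-\theta\cT(I+\theta\cW\cN)^{-1}\cS\bigr)=\det(I+K')=\exp\Bigl(-\sum_{n\ge1}\frac{\theta^n}n\ell_n(b,a)\Bigr).
\]
The left side is a polynomial in $\theta$, and $0\le\ell_n\le m/(1-\bar p)$.
The identity therefore holds for $|\theta|<1$ and, by monotone convergence, for $\theta=1$.
By \eqref{eq:Volterra}, the matrix on the left at $\theta=1$ is $\mW_0(a-b)^{-1}\mW(a,b)$.
This proves \eqref{eq:detW}, and $\ell(b,a)$ is finite because $\mW(a,b)$ is invertible.
\end{proof}

\section{The downward one-sided problem}\label{sec:downward}
To let $a\to\infty$ in \eqref{eq:Gba}, we must identify the limit of $\mW(a,b)^{-1}\mW(a,y)$.
We begin with the growth of $\mW_0$.

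Let $\eta_x=\inf\{t\ge0:\xi(t)\ge x\}$.
The matrices $\bE[\vd(\eta_x);\eta_x<T_1]$, $x\ge0$, form a semigroup, which is continuous by (S2).
We write it as $e^{-\mLam x}$.
It tends to zero because $\eta_x\to\infty$ and $e^{t\mF(0)}\to0$.
Thus the spectrum $\Sigma$ of $\mLam$ lies in $\{\re s>0\}$.
For $\zeta\in\Sigma$, let $\mP_\zeta$ be the spectral projection onto the generalized eigenspace.

For irreducible phase processes the next lemma is known from~\cite{IP,Iv}.
We include a proof because the process killed at $T_1$ is reducible already in the AIMD model.

\begin{lemma}[Growth between collapses]\label{lem:H}
There is an invertible matrix $\mH$ such that $\mW_0(x)-e^{\mLam x}\mH$ is bounded on $[0,\infty)$.
\end{lemma}

\begin{proof}
Split the time before $T_1$ at the switch epochs.
By (A), the expected discounted number of these epochs is finite.
By (S3), the potential measure of $\xi$ up to $T_1$ therefore has a bounded density.

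Apply It\^o's formula to $\mW_0*\varphi$ as in Lemma~\ref{lem:dynkin}, now for $\xi$ killed at $T_1$ and for smooth $\varphi$ with compact support in $\bR$.
It shows that the potential density of $\xi$ up to $\eta_a\wedge T_1$, at the point $-x<0$, is
\[
e^{-\mLam a}\mW_0(a+x)-\mW_0(x).
\]
This expression is continuous in $x$.
Hence, for every $x>0$, it is nonnegative, nondecreasing in $a$, and bounded by a constant independent of $a$ and $x$.
It follows that $\mH=\lim_{a\to\infty}e^{-\mLam a}\mW_0(a)$ exists and that $e^{\mLam x}\mH-\mW_0(x)$ is bounded.

If $\mH\bs v=0$, then $\mW_0\bs v$ is bounded.
Proposition~\ref{prop:two} for the process killed at $T_1$ gives $0\le\mW_0(1)\mW_0(a)^{-1}\le e^{-\mLam(a-1)}$ entrywise.
Letting $a\to\infty$ in $\mW_0(1)\bs v=\mW_0(1)\mW_0(a)^{-1}\,\mW_0(a)\bs v$ yields $\bs v=0$.
\end{proof}

Consequently $\mF(s)^{-1}-(s\mId-\mLam)^{-1}\mH$ is analytic in $\{\re s>0\}$.
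So $\Sigma$ is the set of zeros of $\det\mF$ in this half-plane, and $\mH$ and $\mLam$ can be computed from $\mF$:
\[
\mH=\sum_{\zeta\in\Sigma}\Res_{s=\zeta}\mF(s)^{-1},\qquad
\mLam\mH=\sum_{\zeta\in\Sigma}\Res_{s=\zeta}s\mF(s)^{-1}.
\]
In the AIMD model, $\mLam=\mDelta(\bs z)$ and $\mH=\mDelta(\bs c)$.

We call a continuous $m\times m$ matrix function $\mV$ on $(0,\infty)$ a \emph{dual scale matrix} if it has the following two properties.
\begin{enumerate}[label=(V\arabic*)]
\item $e^{\mLam y}\mV(y)\to\mH$ as $y\to\infty$.
\item Let $b>0$, let $\mC$ be a matrix, and let $f$ be a bounded Borel matrix function with compact support in $[b,\infty)$. If
\begin{equation}\label{eq:u}
u(x)=\mW(x,b)\mC-\int_b^\infty\mW(x,y)f(y)\,dy
\end{equation}
is bounded in $x$, then $\mV(b)\mC=\int_b^\infty\mV(y)f(y)\,dy$.
\end{enumerate}
Property (V2) says that $\mV$ supplies linear conditions which are necessary for boundedness.
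We shall see that (V1) forces these conditions to be independent.

We give two constructions, the first of which works for every $\mN$.
Fix $\rho\in(1,1/\bar p)$ such that no number $\rho^n\re\zeta$, with $n\ge1$ and $\zeta\in\Sigma$, is the real part of a point of $\Sigma$.
This excludes countably many $\rho$ and places no restriction on the model.
For $\sigma>0$ put
\[
\mW^{[\sigma]}(x)=\mW_0(x)-\sum_{\zeta\in\Sigma:\,\re\zeta>\sigma}\mP_\zeta e^{\mLam x}\mH,\qquad x\in\bR,
\]
and define
\begin{equation}\label{eq:Vrec}
\begin{aligned}
\mV_{\zeta,0}(y)&=\mP_\zeta e^{-\mLam y}\mH,\\
\mV_{\zeta,n}(y)&=-\int_0^\infty\mV_{\zeta,n-1}(t)\int\mN(dp)\,\mW^{[\rho^n\re\zeta]}(pt-y)\,dt,\qquad n\ge1.
\end{aligned}
\end{equation}

\begin{proposition}[Dual series]\label{prop:dual}
There is $C<\infty$ such that
\begin{equation}\label{eq:Vbound}
|\mV_{\zeta,n}(y)|\le C^n\rho^{-n^2/2}\exp(-\rho^ny\re\zeta),\qquad n\ge1,\ y>0,\ \zeta\in\Sigma.
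\end{equation}
The sum $\mV=\sum_{\zeta\in\Sigma}\sum_{n\ge0}\mV_{\zeta,n}$ is a dual scale matrix.
\end{proposition}

\begin{proof}
Fix $\zeta$ and write $\sigma_n=\rho^n\re\zeta$.
By Lemma~\ref{lem:H}, for $n\ge1$ and $x\ge0$ the function $\mW^{[\sigma_n]}$ is bounded up to modes with real part below $\sigma_n$.
For $x<0$ it consists of modes with real part above $\sigma_n$.
Hence
\[
|\mW^{[\sigma_n]}(x)|\le C_1e^{\sigma_nx},\qquad x\in\bR.
\]
One constant serves for all $n\ge1$, because $\mW^{[\sigma_n]}=\mW_0$ for large $n$ and $\mW_0$ vanishes on $(-\infty,0)$.
It follows that
\[
|\mV_{\zeta,n}(y)|\le a_ne^{-\sigma_ny},\qquad a_n=C_2\int_0^\infty|\mV_{\zeta,n-1}(t)|\,e^{\rho\bar p\,\sigma_{n-1}t}\,dt.
\]
Since $\rho\bar p<1$, we have $a_1<\infty$ and $a_{n+1}\le C_2a_n/((1-\rho\bar p)\sigma_n)$.
This proves \eqref{eq:Vbound}, and continuity of $\mV$ follows by dominated convergence.
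Also, $\mV_{\zeta,n}=\mP_\zeta\mV_{\zeta,n}$ and $|e^{\mLam y}\mP_\zeta|=O(y^me^{y\re\zeta})$.
The terms with $n\ge1$ thus contribute $o(1)$ to $e^{\mLam y}\mV(y)$, which gives (V1).

Let $u$ in \eqref{eq:u} be bounded.
By \eqref{eq:Volterra}, $u=\mW_0*\mu$, where
\[
\mu(dy)=\mC\,\delta_b(dy)-(f+\cN u)(y)\,dy
\]
is carried by $[b,\infty)$ and has a bounded density apart from its atom.
Letting $x\to\infty$ in $e^{-\mLam x}u(x)$, we obtain from Lemma~\ref{lem:H} and dominated convergence that
\[
\int e^{-\mLam y}\mH\,\mu(dy)=0.
\]
Therefore $\int\mV_{\zeta,0}\,d\mu=0$, and $\mW^{[\sigma]}*\mu=u$ on $\bR$ for every $\sigma$.
By \eqref{eq:Vrec} and Fubini's theorem, which the preceding bounds justify,
\[
\int\mV_{\zeta,n}\,d\mu=-\int_b^\infty\mV_{\zeta,n-1}(t)(\cN u)(t)\,dt,\qquad n\ge1.
\]
Summing over $n$ and $\zeta$ gives $\int\mV\,d\mu=-\int\mV\,\cN u\,dt$.
The terms containing $\cN u$ cancel, and (V2) remains.
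\end{proof}

The second construction applies when there are finitely many factors, all positive:
\begin{equation}\label{eq:finite}
\mN=\sum_{k=1}^K\mN_k\,\delta_{p_k},\qquad p_k\in(0,\bar p].
\end{equation}
Following~\cite{DP}, we index the expansion by finite words $\alpha$ in the letters $1,\dots,K$.
Let $p_\alpha$ be the product of the corresponding factors, with $p_\varnothing=1$, and let $\cP=\{\zeta p_\alpha:\zeta\in\Sigma,\ \alpha\text{ a word}\}$.
This set has no accumulation point in $\{\re s>0\}$.
Put
\begin{gather}
\mK_\varnothing(s)=\mF(s)^{-1},\qquad\mK_{k\alpha}(s)=-p_k^{-1}\mF(s)^{-1}\mN_k\mK_\alpha(s/p_k),\notag\\
\widetilde\mW(s,y)=\sum_\alpha e^{-sy/p_\alpha}\mK_\alpha(s).\label{eq:Green}
\end{gather}

\begin{proposition}[Residue form]\label{prop:residue}
Under \eqref{eq:finite}, the series \eqref{eq:Green} converges locally uniformly in $\{\re s>0\}\setminus\cP$, and
\begin{equation}\label{eq:Vres}
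\mV(y)=\sum_{\zeta\in\Sigma}\mP_\zeta\Res_{s=\zeta}\widetilde\mW(s,y)
\end{equation}
is a dual scale matrix.
The poles may have any order.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:H}, $|\mF(s)^{-1}|=O(1/\re s)$ as $\re s\to\infty$.
On a compact subset of $\{\re s>0\}\setminus\cP$ we thus have $|\mF(s/p_\alpha)^{-1}|\le C_1p_\alpha$ for all $\alpha$.
Hence $|\mK_\alpha(s)|\le C_2^{n+1}\bar p^{\,n(n+1)/2}$ for words of length $n$.
This proves convergence, uniformly in $y>0$, and continuity of $\mV$.

The empty word contributes $e^{-\mLam y}\mH$ to \eqref{eq:Vres}.
Compute the residue at $\zeta$ on a circle of small radius $\varepsilon$, chosen so that $(\re\zeta-\varepsilon)/\bar p>\re\zeta$.
The other words then contribute $O(e^{-y(\re\zeta-\varepsilon)/\bar p})$, and (V1) follows.

For large $\re s$, the words of length $n$ give the Laplace transform of the $n$-th term of \eqref{eq:W}.
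Termwise integration is allowed since $\int_0^\infty e^{-\sigma x}|\mW_0(x)|\,dx\to0$ as $\sigma\to\infty$.
So $u$ in \eqref{eq:u} has Laplace transform
\[
\widetilde\mW(s,b)\mC-\int_b^\infty\widetilde\mW(s,y)f(y)\,dy.
\]
If $u$ is bounded, this function extends analytically to $\{\re s>0\}$.
All its residues then vanish, which gives (V2).
\end{proof}

The two constructions need not produce the same function.
Either may be used in our main result.

\begin{theorem}[Downward passage and its determinant]\label{thm:downward}
Consider the model of Section~\ref{sec:model} under assumption {\rm(A)}.
Let $\mV$ be a dual scale matrix and let $b>0$.
\begin{enumerate}[label=(\roman*)]
\item The matrix $\mV(b)$ is invertible, $\ell(b,\infty)$ is finite, and
\begin{equation}\label{eq:detV}
\det\bigl(e^{\mLam b}\mV(b)\mH^{-1}\bigr)=e^{-\ell(b,\infty)}.
\end{equation}
\item For $x\ge b$, the potential measure up to $\taub$ has density
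\[
\mG_b(x,y)=\mW(x,b)\mV(b)^{-1}\mV(y)-\mW(x,y),\qquad y\ge b.
\]
\item For $x\ge b$,
\begin{equation}\label{eq:down}
\mZ(x\downarrow b)=\mId+\int_b^x\mW(x,y)\,dy\,\mB-\mW(x,b)\mC_b,
\end{equation}
where $\mC_b$ is the unique solution of
\begin{equation}\label{eq:closure}
\mV(b)\,\mC_b=\int_b^\infty\mV(y)\,dy\,\mB.
\end{equation}
\item Suppose that $w_i>0$ for all $i$, and put $\mR_k=-\mF(0)^{-1}\int p^k\mN(dp)$, with $0^0=1$. Then
\begin{equation}\label{eq:lower}
0<\prod_{k\ge0}\det(\mId-\mR_k)\le\det\bigl(e^{\mLam b}\mV(b)\mH^{-1}\bigr)\le1.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: potentials of compact sets are bounded.}
Regard discounting as killing.
Fix $a>b$ and choose $n$ with $\bar p^{\,n}a<b/2$.
By (A), from each phase there is a finite sequence of possible events that contains $n$ collapses or ends with killing.
With positive probability this sequence is completed before time $1$, while the oscillations of the intervening L\'evy pieces add up to less than $b/2$.
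On that event, which does not depend on the initial level, a process started in $[b,a]$ has been killed or has gone below $b$ by time $1$.
By the strong Markov property, the potential of $[b,a]$ up to $\taub$ is bounded over all initial states.

\emph{Step 2: invertibility and the potential density.}
Let $a\to\infty$ through the integers.
For each $x\ge b$, the densities $\mG_{b,a}(x,\cdot)$ increase almost everywhere to the potential density up to $\taub$, which is locally integrable by Step~1.
Use this for one $x>b$, where $\mW(x,b)$ is invertible.
By \eqref{eq:Gba}, the limit
\begin{equation}\label{eq:Y}
\mY(y)=\lim_{a\to\infty}\mW(a,b)^{-1}\mW(a,y)
\end{equation}
exists for almost every $y>b$ and is locally integrable.
For every $x\ge b$, the potential density is then $\mW(x,b)\mY(y)-\mW(x,y)$.

Let $f$ be bounded with compact support in $[b,\infty)$.
Its potential is bounded by Step~1, and has the form \eqref{eq:u} with $\mC=\int\mY f\,dy$.
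Property (V2) gives $\mV(b)\int\mY f\,dy=\int\mV f\,dy$.
Since $f$ is arbitrary,
\begin{equation}\label{eq:VY}
\mV(b)\mY(y)=\mV(y)\qquad\text{for almost every }y>b.
\end{equation}
By (V1) and Lemma~\ref{lem:H}, $\mV(y)$ is invertible for large $y$.
Hence $\mV(b)$ is invertible, and (ii) follows.

\emph{Step 3: the determinant.}
Lemma~\ref{lem:H} gives $\det\mW_0(a-y)/\det\mW_0(a-b)\to e^{-(y-b)\tr\mLam}$.
Take determinants in \eqref{eq:Y} and \eqref{eq:VY}, and apply Theorem~\ref{thm:periodic}.
For almost every $y>b$ we find
\[
\frac{\det(e^{\mLam y}\mV(y))}{\det(e^{\mLam b}\mV(b))}=\lim_{a\to\infty}e^{\ell(b,a)-\ell(y,a)}.
\]
The exponent is the sum \eqref{eq:ell} with the event replaced by $\{b<\underline x_n\le y,\ \overline x_n<a\}$.
It increases to $\ell(b,\infty)$ as $a\to\infty$ and then $y\to\infty$.
By (V1), the left side tends to the finite number $\det\mH/\det(e^{\mLam b}\mV(b))$.
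This completes the proof of (i).

\emph{Step 4: the passage matrix.}
By (V1), $\mV$ decays exponentially, so $\mG_b(x,\cdot)$ is integrable.
Thus $\int_0^{\taub}|\vd(t)|\,dt$ has finite mean.
Since $|\vd(t)|$ is nonincreasing, $\vd(t)\to0$ almost surely on $\{\taub=\infty\}$.
Stop \eqref{eq:dmart} at $\taub\wedge t$ and let $t\to\infty$ to get
\[
\mZ(x\downarrow b)=\mId-\int_b^\infty\mG_b(x,y)\,dy\,\mB.
\]
This is (iii).

\emph{Step 5: the uniform bound.}
The compensation formula gives $\mR_k=\bE[\pi_1^k\vd(T_1)]$, and hence $\mR_k^n=\bE[\pi_n^k\vd(T_n)]$.
If all $w_i$ are positive, then $|\mR_0|<1$ and $|\mR_k|\le\bar p^{\,k}|\mR_0|$.
Drop the restriction on the periodic path in \eqref{eq:ell} and expand $(1-\pi_n)^{-1}$ as a geometric series.
We obtain
\begin{equation}\label{eq:total}
0\le\ell(b,\infty)\le\sum_{k\ge0}\sum_{n\ge1}\frac{\tr\mR_k^n}{n}=-\sum_{k\ge0}\log\det(\mId-\mR_k)<\infty,
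\end{equation}
which proves (iv).
\end{proof}

We now return to the transform formulation of~\cite{DP}.

\begin{corollary}[Green representation]\label{cor:green}
Under \eqref{eq:finite}, for $b>0$, $\re s>0$ and $s\notin\cP$,
\[
\int_b^\infty e^{-sx}\mZ(x\downarrow b)\,dx=\frac{e^{-sb}}s\mId+\sum_\alpha e^{-sb/p_\alpha}\mK_\alpha(s)\Bigl(\frac{p_\alpha}s\mB-\mC_b\Bigr),
\]
where $\mC_b$ is uniquely determined by \eqref{eq:Vres} and \eqref{eq:closure}.
\end{corollary}

\begin{proof}
For large $\re s$, transform \eqref{eq:down} using \eqref{eq:Green}.
Both sides are analytic on the connected set $\{\re s>0\}\setminus\cP$.
\end{proof}

In the AIMD model, $\widetilde\mW(\cdot,b)$ is the spatial resolvent of~\cite{DP} applied to $e^{-sb}\mF(s)^{-1}$.
The nonresonance condition of that paper is $z_i/p_i\notin\cP$ for all $i$.
Under it, the matrix introduced in \cite[Remark~4.3]{DP} reads, in our notation,
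\[
\mPi_b=-\sum_{i\in E}e^{z_ib}\mE_i\mQ\,\widetilde\mW(z_i/p_i,b)\,\mDelta(\bs\lambda/\bs p).
\]

\begin{corollary}[The AIMD closure]\label{cor:aimd}
In the AIMD model \eqref{eq:aimd}, the determinant \eqref{eq:detV} is nondecreasing in $b$.
It tends to $1$ as $b\to\infty$, and to
\[
\prod_{k\ge0}\det\Bigl(\mId-\mDelta\Bigl(\frac{\bs\lambda\bs p^k}{\bs\lambda+w}\Bigr)\mQ\Bigr)>0
\]
as $b\downarrow0$.
Under the nonresonance condition it equals $\det(\mId+\mPi_b)$.
In particular, $\mId+\mPi_b$ is nonsingular whenever it is defined, and \eqref{eq:intro} holds.
\end{corollary}

\begin{proof}
The function $\ell(\cdot,\infty)$ is nonincreasing, and it tends to zero at infinity by dominated convergence.
The input is strictly increasing and the factors are positive, so $\underline x_n>0$ almost surely.
Hence $\ell(b,\infty)$ increases to the upper bound in \eqref{eq:total} as $b\downarrow0$.
Here $\mR_k=\mDelta(\bs\lambda\bs p^k/(\bs\lambda+w))\mQ$.

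Put $\gamma_i=c_i\lambda_i/p_i$.
Grouping the words in \eqref{eq:Green} by their first letter gives
\[
(s-z_i)\,\ve_i\widetilde\mW(s,b)=c_ie^{-sb}\ve_i-\gamma_i\,\ve_i\mQ\widetilde\mW(s/p_i,b).
\]
Under nonresonance, the right side is analytic at $z_i$, and its value there is the $i$-th row of \eqref{eq:Vres} at $y=b$.
Therefore $e^{\mLam b}\mV(b)\mH^{-1}=\mDelta(\bs\gamma)(\mId+\mPi_b)\mDelta(\bs\gamma)^{-1}$.
\end{proof}

\begin{remark}[Scalar check]
For the AIMD model with $m=1$ and $c=1$, formula \eqref{eq:Vres} becomes
\[
V(b)=\sum_{n\ge0}\Bigl(-\frac\lambda z\Bigr)^n\frac{p^{n(n-1)/2}}{(1-p)\cdots(1-p^n)}\,e^{-zb/p^n},\qquad z=\lambda+w.
\]
This is the denominator of the constant in \cite[Theorem~2.2]{HKPS}.
By Euler's identity, $V(0+)=\prod_{k\ge0}(1-\lambda p^k/z)$, in agreement with Corollary~\ref{cor:aimd}.
Further, $\underline x_1=pT_1/(1-p)$, so that
\[
\ell_1(b,\infty)=\frac{\lambda}{z(1-p)}\,e^{-zb(1-p)/p}.
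\]
This is minus the term $n=1$ of $e^{zb}V(b)$, as \eqref{eq:detV} predicts.
\end{remark}

\section{Reflection at the running infimum}\label{sec:reflected}
Fix $a>0$ and an initial minimum $v\ge0$, and let
\[
\uX_t=v\wedge\inf_{u\le t}X(u),\qquad\widehat\tau_a=\inf\{t\ge0:X(t)-\uX_t\ge a\}.
\]
Identity \eqref{eq:Wharm} is available for every lower level $b\in(0,v]$.
We shall average it over $b$, with a weight chosen to produce a prescribed payoff at $\widehat\tau_a$.

The weight involves derivatives of the scale matrices.
Since $\mOm$ is monotone, its convolution with a locally bounded function on $[0,\infty)$ is locally Lipschitz, with derivative given by convolution with $d\mOm$.
By \eqref{eq:Volterra2} and (S1), $x\mapsto\mW(x,y)$ is therefore locally Lipschitz on $(y,\infty)$.
Its derivative has a jointly measurable version $\mW'(x,y)$ that is bounded on bounded subsets of $\{x\ge y+a\}$.
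Integrating \eqref{eq:Volterra2} in $y$ shows in the same way that $\mU$ is locally Lipschitz.

Let $f$ be a real Lipschitz function on $[0,v]$, and choose bounded versions of $f'$ and of $\mU'$ on $[a,v+a]$.
For $0<u\le v$ define
\begin{equation}\label{eq:phi}
\begin{aligned}
\bs\phi_0(u)&=\mW(u+a,u)^{-1}\bigl(f'(u)\mId-f(0)\mU'(u+a)\mU(a)^{-1}\bigr),\\
\bs\phi_{n+1}(u)&=-\int_0^u\mW(u+a,u)^{-1}\mW'(u+a,y)\,\bs\phi_n(y)\,dy.
\end{aligned}
\end{equation}
By the last assertion of Proposition~\ref{prop:two}, $\bs\phi_0$ is bounded, and the kernel in \eqref{eq:phi} is bounded by a constant $\kappa=\kappa(a,v)$.
Induction gives
\begin{equation}\label{eq:factorial}
|\bs\phi_n(u)|\le\|\bs\phi_0\|_\infty\frac{(\kappa u)^n}{n!},
\end{equation}
so $\bs\phi=\sum_{n\ge0}\bs\phi_n$ converges uniformly on $(0,v]$.

\begin{theorem}[Reflected first passage]\label{thm:reflected}
For $0\le v\le x\le v+a$ and Lipschitz $f$,
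\begin{equation}\label{eq:reflected}
\bE_x\bigl[\vd(\widehat\tau_a)f(\uX_{\widehat\tau_a})\bigr]=\bs\Phi(x,v):=f(0)\,\mU(x)\mU(a)^{-1}+\int_0^v\mW(x,y)\bs\phi(y)\,dy.
\end{equation}
Moreover, $\vd(t)\bs\Phi(X(t),\uX_t)$, stopped at $\widehat\tau_a$, is a bounded martingale.
\end{theorem}

\begin{proof}
Write $\mW(u+a,y)=\mW(y+a,y)+\int_y^u\mW'(t+a,y)\,dt$.
Fubini's theorem and \eqref{eq:phi} give
\[
\begin{aligned}
\int_0^u\mW(u+a,y)\bs\phi(y)\,dy
&=\int_0^u\Bigl(\mW(t+a,t)\bs\phi(t)+\int_0^t\mW'(t+a,y)\bs\phi(y)\,dy\Bigr)dt\\
&=\int_0^u\mW(t+a,t)\bs\phi_0(t)\,dt=f(u)\mId-f(0)\mU(u+a)\mU(a)^{-1}.
\end{aligned}
\]
Thus $\bs\Phi(u+a,u)=f(u)\mId$ for $0\le u\le v$.

Let $\tau=\widehat\tau_a$.
We have $\tau\le\tau_{\uparrow v+a}$, and $X(\tau)=\uX_\tau+a$ because $X-\uX$ has no upward jumps.
For $0<y\le v$,
\[
\{y<\uX_\tau\}\subseteq\{\tau<\tau_{\downarrow y}\}\subseteq\{y\le\uX_\tau\}.
\]
Take $b=y$ in \eqref{eq:Wharm}, multiply on the right by $\bs\phi(y)$, and integrate over $(0,v)$.
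Add \eqref{eq:Uharm} multiplied on the right by $f(0)\mU(a)^{-1}$.
The result is
\[
\bs\Phi(x,v)=\bE_x\bigl[\vd(\tau)\bs\Phi(\uX_\tau+a,\uX_\tau)\bigr]=\bE_x\bigl[\vd(\tau)f(\uX_\tau)\bigr].
\]
The same $\bs\phi$ serves for every smaller initial minimum.
By the Markov property of $(X,\uX,J)$, the stopped process in the statement is therefore the Doob martingale of the bounded vector $\vd(\tau)f(\uX_\tau)$.
\end{proof}

\begin{remark}[Relation with the Picard scheme of \cite{DP}]
For $f=1$ in the AIMD model, \eqref{eq:reflected} evaluates the matrix that \cite[Theorem~6.4]{DP} characterizes through a fixed point.
The error estimate given there is geometric and uniform in $v$.
The estimate \eqref{eq:factorial} is factorial, but its constants may depend on $v$.
Letting $f$ and $\bs w$ vary determines the joint law of $\widehat\tau_a$, $J(\widehat\tau_a)$ and $\uX_{\widehat\tau_a}$.
\end{remark}

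\end{document}
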